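# Minimax estimation of degree distributions in networks with independent or locally dependent edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical degree distribution is the usual estimate of the expected degree distribution of a network that is observed once. Stewart bounded its $\ell_\infty$-error. We determine how far those bounds can be improved, by this or any other estimator, over graphs with $N$ nodes, independent edges, and all degree variances at least $v$, where $v\to\infty$ and $v=o(N)$. We find the minimax risk and the worst-case risk of the empirical distribution, both with exact constants. The empirical distribution is asymptotically minimax if and only if $\limsup v/\log N\le 1/4$, and it has the minimax rate if and only if $v=O(\log N)$. When $v/\log N\to\infty$, the minimax risk is asymptotic to
$$(2\pi^3)^{-1/4}(\log N)^{1/4}\sqrt{\frac{\log\log N}{Nv}},$$
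and this remains true on a subclass with vanishing edge probabilities. We also allow arbitrary dependence inside independent blocks of at most $B$ nodes, with $v$ bounding the variances of the between-block degrees. For $v\to\infty$ and $v,B\le N/5$, we find both risks up to constant factors.

*Keywords:* Degree distribution, local dependence, minimax lower bound, statistical network analysis

*2020 MSC:* Primary 62C20; Secondary 05C80, 62G07

## 1. Introduction

Let $X$ be a simple undirected random graph on the nodes $1,\dots,N$, with edge variables $X_{ij}$, edge probabilities $p_{ij}$, and degrees $d_i=\sum_{j\ne i}X_{ij}$. Its empirical and expected degree distributions are
$$
\widehat F(k)=\frac1N\sum_{i=1}^N\mathbf 1(d_i=k),\qquad F(k)=\mathbb E\widehat F(k),\qquad k\in\{0,\dots,N-1\}.
$$

Stewart [15] studied $\|\widehat F-F\|_\infty$ when a single graph is observed. His exponential inequality gives an error of order $\sqrt{\mathcal D_N\log N/N}$, where $\mathcal D_N\ge1$ measures dependence. For independent edges with average expected degree $\bar d$, his Corollary 2 gives an error of order $\sqrt{(1+\bar d)/N}$. We ask how small the error really is, and whether another estimator does better.

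For a class $\mathcal C$ of random graphs and an estimator $\widetilde F$, which may use the entire graph, define
$$
R(\widetilde F,\mathcal C)=\sup_{\mathbb P\in\mathcal C}\mathbb E\|\widetilde F-F\|_\infty,
\qquad
R^*(\mathcal C)=\inf_{\widetilde F}R(\widetilde F,\mathcal C).
$$

Our answer is governed by a lower bound $v$ on the variances of the degrees. As an illustration, take $v=N^\gamma$ with $0<\gamma<1$ in the class of Theorem 2, where edges are independent and $\bar d\asymp v$. Up to logarithms, the errors are as follows.

| Bound of [15, Corollary 2] | Worst-case risk of $\widehat F$ | Minimax risk |
|---|---|---|
| $N^{-1/2+\gamma/2}$ | $N^{-1/2-\gamma/4}$ | $N^{-1/2-\gamma/2}$ |

Thus larger degrees make the problem easier, and the empirical distribution realizes only part of the gain.

We make three contributions, all for $v\to\infty$.

1. For independent edges and $v=o(N)$, we prove a lower bound for all estimators and attain it, including the constant. The empirical distribution stops being asymptotically minimax at $v=\frac14\log N$.
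2. For $\log N\ll v\ll N$, we prove the same lower bound using only graphs whose edge probabilities tend to zero.
3. For local dependence with blocks of at most $B$ nodes and $v,B\le N/5$, we find the minimax rate. If $v=o(N)$ and $B=O(v^{1/3})$, dependence does not even change the constant.

Section 1.1 describes earlier work. Section 2 states the results and discusses their assumptions, and Section 3 concludes. All proofs are in the Appendix.

### 1.1. Related work

One line of work studies fluctuations of degree counts. Goldstein and Rinott [5] and Lin and Reinert [10] proved multivariate normal approximations for homogeneous and inhomogeneous Bernoulli graphs, respectively. Lunde and Lahiri [11] study uniform central limit theorems for degree distributions of sparse graphon models. For independent edges, Finner's inequality [3] and the related read-$k$ bounds [4] give concentration because each edge affects only two degrees. Finner's inequality suffices for the order of our upper bounds, but it doubles the variance and so loses the constant. Recovering the degree distribution of a fixed graph from a sample [16] is a different problem.

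A second line of work concerns independent observations. See [2] for recent $\ell_\infty$ results on discrete distributions. Our estimator uses the classical sinc kernel, which Ibragimov [7] analyzed for analytic densities. Golubev, Levit and Tsybakov [6] obtained exact minimax constants for analytic functions in Gaussian noise.

Our lower bounds borrow two ideas. A hypercube of bumps whose signs cannot all be recovered is the standard route to sup-norm constants; see Korostelev and Nussbaum [9]. Perturbing a mixing distribution by Fourier inversion follows Kim [8], who found the squared $L_2$ rate $\sqrt{\log n}/n$ for normal mixtures. That is the closest earlier lower bound known to us.

These results do not apply directly here. Degrees are dependent and have different distributions, the estimator sees more than the degrees, and the perturbations must be realized by random graphs without losing a constant factor in bandwidth. We know of no earlier determination of the risks considered below.

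## 2. Theoretical results

Section 2.1 gives the upper bounds. The lower bounds and main result are in Section 2.2. Sections 2.3 and 2.4 treat small edge probabilities and dependent edges. Throughout, $N\to\infty$, the parameters $v$ and $B$ may depend on $N$, and $x_N\sim y_N$ means $x_N/y_N\to1$.

### 2.1. A concentration inequality for smoothed degree counts

**Definition 1.** The class $\mathcal P_N(v,B)$ consists of the random graphs whose nodes can be partitioned into blocks of size at most $B$ so that:

1. the within-block subgraphs and the individual between-block edge variables are mutually independent;
2. every node $i$ satisfies $\sum_j p_{ij}(1-p_{ij})\ge v$, where $j$ ranges over the nodes outside the block of $i$.

The partition is unknown, and the within-block laws are arbitrary. These are local dependence random graphs in the sense of [13]. For $B=1$ they are the inhomogeneous Bernoulli graphs with $\min_i\operatorname{Var}d_i\ge v$.

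**Definition 2.** For $T\in(0,\pi]$, let
$$
\widehat F_T(k)=\frac1N\sum_{i=1}^N K_T(k-d_i),\qquad K_T(x)=\frac{\sin Tx}{\pi x},\qquad K_T(0)=\frac T\pi .
$$

Note that $\widehat F_\pi=\widehat F$. The optimal cutoff will be
$$
T_N=\arccos\max\Big\{-1,\;1-\frac{\log N}{2v}\Big\}.
$$
Writing $A=T\sqrt v$, define
$$
r_N(T)=\Big(\frac{2}{\pi^3}\Big)^{1/4}\sqrt{\frac{A\log A}{Nv}},
\qquad
\zeta_N=\sqrt{\frac B{Nv}}\,\min\Big\{1,\frac B{\sqrt v}\Big\}.
$$
Finally, let
$$
b(y)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-y(1-\cos t)}\,dt,\qquad b=b(v).
$$
By Laplace's method, $b(y)\sim(2\pi y)^{-1/2}$ as $y\to\infty$.

**Lemma 1.** *Suppose that $A=T\sqrt v\to\infty$, and put*
$$
W(x)=\sum_{i=1}^N\big\{K_T(x-d_i)-\mathbb EK_T(x-d_i)\big\},\qquad
\sigma^2=\frac{NTb}{\pi},\qquad \lambda_0=\frac{\sqrt{2\log A}}{\sigma}.
$$
*Uniformly over $\mathcal P_N(v,1)$, $x\in\mathbb R$ and $|\lambda|\le\lambda_0$,*
$$
\log\mathbb Ee^{\lambda W(x)}\le(1+o(1))\,\lambda^2\sigma^2/2 .
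$$

This is the bound one would obtain if the degrees were independent, and it needs no homogeneity of the $p_{ij}$.

**Proposition 1.** *Let $v\to\infty$, $v\le N/5$, and $T\in\{T_N,\pi\}$. For an absolute constant $C$,*
$$
R(\widehat F_T,\mathcal P_N(v,B))\le(1+o(1))\,r_N(T)+C\zeta_N .
$$

### 2.2. Lower bounds and the exact minimax risk

**Proposition 2.** *Let $v\to\infty$ and $v\le N/5$. Then*
$$
\begin{aligned}
R^*(\mathcal P_N(v,1))&\ge(1-o(1))\sqrt{1-4v/N}\;r_N(T_N),\\
R(\widehat F,\mathcal P_N(v,1))&\ge(1-o(1))\sqrt{1-4v/N}\;r_N(\pi).
\end{aligned}
$$

When $v=o(N)$, the two propositions match.

**Theorem 1.** *Let $v\to\infty$, $v=o(N)$, and $\mathcal C=\mathcal P_N(v,1)$. Then*
$$
R^*(\mathcal C)\sim R(\widehat F_{T_N},\mathcal C)\sim r_N(T_N),
\qquad
R(\widehat F,\mathcal C)\sim r_N(\pi)\sim\sqrt{\frac{\log v}{N\sqrt{2\pi v}}}. \tag{1}
$$

**Corollary 1.** *Under the assumptions of Theorem 1, the ratio $R(\widehat F,\mathcal C)/R^*(\mathcal C)$ tends to $1$ if and only if $\limsup v/\log N\le1/4$. It is bounded if and only if $v=O(\log N)$. If $v/\log N\to c\in[1/4,\infty)$, it tends to*
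$$
\sqrt{\frac{\pi}{\arccos(1-1/(2c))}} .
$$

The constant $1/4$ has a simple meaning. At the highest frequency $t=\pi$, the Fourier transform of $F$ has modulus at most $e^{-2v}$, while the sampling noise is of order $N^{-1/2}$. The two balance at $v=\frac14\log N$. Beyond this point, the highest frequencies of $\widehat F$ are mostly noise.

### 2.3. Applications to graphs with small edge probabilities

The graphs used for Proposition 2 have some edge probabilities equal to one. When $v\gg\log N$, a second construction avoids this. Let $\mathcal S_N(v)$ consist of the members of $\mathcal P_N(v,1)$ with $\max p_{ij}\le2\sqrt{v/N}$ and $\bar d\le3v$.

**Theorem 2.** *If $v/\log N\to\infty$ and $v=o(N)$, then (1) holds with $\mathcal C=\mathcal S_N(v)$. In particular,*
$$
R^*(\mathcal S_N(v))\sim(2\pi^3)^{-1/4}(\log N)^{1/4}\sqrt{\frac{\log\log N}{Nv}} .
$$

### 2.4. Applications to local dependence random graphs

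**Theorem 3.** *Let $v\to\infty$, $v\le N/5$, $1\le B\le N/5$, and $\mathcal C=\mathcal P_N(v,B)$. Then*
$$
R^*(\mathcal C)\asymp R(\widehat F_{T_N},\mathcal C)\asymp r_N(T_N)+\zeta_N,
\qquad
R(\widehat F,\mathcal C)\asymp r_N(\pi)+\zeta_N .
$$
*If also $v=o(N)$ and $B=O(v^{1/3})$, then (1) holds for this class.*

The estimator uses neither the blocks nor $B$. For dense graphs with $v=N/5$ and bounded blocks, the worst-case risk of $\widehat F$ is of order $N^{-3/4}\sqrt{\log N}$. The minimax risk is of order $N^{-1}(\log N)^{1/4}\sqrt{\log\log N}$.

### 2.5. Discussion of the assumptions

Corollary 2 of [15] assumes $p_{ij}\in(0,1)$. Adding this assumption does not change Theorem 1. Moving each $p_{ij}$ slightly toward $1/2$ preserves the variance condition, and the risk of any estimator is continuous in the $p_{ij}$.

The cutoff $T_N$ requires knowledge of $v$, and we do not study adaptation. We prove the threshold $1/4$ for the full class, and we do not claim it for $\mathcal S_N(v)$ or for the $\beta$-model. Latent space models are covered by the upper bounds only conditionally on the latent variables, with $F$ the conditional expectation. The within-class degrees in the application of [15] have no between-block part, so they fall outside our assumptions.

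## 3. Conclusions

For independent edges and $1\ll v\ll N$, Theorem 1 gives the limit of any improvement to the bounds of [15] for degree distributions, uniformly over $\mathcal P_N(v,1)$. Up to $v=\frac14\log N$, a sharper analysis of the empirical distribution reaches that limit. For larger multiples of $\log N$ a different estimator is needed, and for polynomially large $v$ it gains a power of $N$. Local dependence adds a term of exact order $\zeta_N$.

## Appendix: Proofs of theoretical results

We take $N$ large throughout. Positive constants $c,C$ may change from line to line, and they may depend on $\varepsilon$ when one has been fixed. Write $\nabla g(k)=g(k+1)-g(k)$. Since $2t^2/\pi^2\le1-\cos t\le t^2/2$ on $[-\pi,\pi]$,
$$
vT_N^2\asymp\min\{v,\log N\}. \tag{2}
$$

We first record some standard facts. Let $Z$ be a sum of independent Bernoulli variables with variance at least $y$. The identity $|1-p+pe^{\mathrm it}|^2=1-2p(1-p)(1-\cos t)$ and Fourier inversion give
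$$
|\mathbb Ee^{\mathrm itZ}|\le e^{-y(1-\cos t)},\qquad
\mathbb P(Z=k)\le b(y),\qquad
|\mathbb P(Z=k+1)-\mathbb P(Z=k)|\le C/y. \tag{3}
$$
The function $g(k)=K_T(x-k)=\frac1{2\pi}\int_{-T}^Te^{\mathrm it(k-x)}dt$ satisfies $|g|\le1$ and, by Parseval's identity, $\sum_kg(k)^2=T/\pi$. Hence, for $j=1,2$,
$$
\mathbb Eg(Z)^2\le \frac{Tb(y)}\pi,\qquad
\mathbb E(\nabla g(Z))^2\le\frac{4Tb(y)}\pi,\qquad
|\mathbb E\nabla^jg(Z)|\le Cy^{-(j+1)/2}. \tag{4}
$$

We also use the local limit theorem: for binomial $Z$ with variance $y\to\infty$,
$$\sqrt{2\pi y}\,\mathbb P(Z=k)-e^{-(k-\mathbb EZ)^2/(2y)}\to0\quad\text{uniformly in }k.$$

Finner's inequality [3] states that if the edges are independent and $\Psi_j\ge0$ depends only on the edges at node $j$, then $\mathbb E\prod_j\Psi_j\le\prod_j(\mathbb E\Psi_j^2)^{1/2}$. Suppose that $Y_j$ depends only on those edges, $\mathbb EY_j=0$, and $|Y_j|\le1/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
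$$
\log\mathbb E\exp\Big(\sum_jY_j\Big)\le2\sum_j\mathbb EY_j^2. \tag{5}
$$

**Proof of Lemma 1:** Let $g=K_T(x-\cdot)$ and $\psi(\lambda)=\log\mathbb Ee^{\lambda W(x)}$. Since $\sigma^2\asymp NA/v$ and $v\le N$, we have $\lambda_0\to0$. By (4) and (5),
$$
0\le\psi(\lambda)\le2\lambda^2\sum_i\mathbb Eg(d_i)^2\le2\lambda^2\sigma^2,\qquad|\lambda|\le1/4. \tag{6}
$$
The argument below applies equally to $-g$, so fix $\lambda\in[0,\lambda_0]$.

Let $\mathbb Q$ have density $e^{\lambda W(x)-\psi(\lambda)}$ with respect to $\mathbb P$. By convexity, its relative entropy satisfies $\lambda\psi'(\lambda)-\psi(\lambda)\le\psi(2\lambda)\le16\log A$. The variational formula for entropy gives, for every $Y$,
$$
\mathbb E_{\mathbb Q}Y\le16\log A+\log\mathbb Ee^Y. \tag{7}
$$
It suffices to prove, uniformly in $i$, that
$$
\mathbb E_{\mathbb Q}g(d_i)-\mathbb Eg(d_i)\le(1+o(1))\lambda\sigma^2/N. \tag{8}
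$$
Indeed, summing (8) over $i$ bounds $\psi'(\lambda)$, and integration proves the lemma.

*The conditional law at one node.* Fix $i$. For $j\ne i$ and $0\le s\le\lambda$, put
$$
u_j=\nabla g(d_j-X_{ij}),\qquad
p_j(s)=\frac{p_{ij}e^{su_j}}{1-p_{ij}+p_{ij}e^{su_j}},\qquad
v_j(s)=p_j(s)(1-p_j(s)).
$$
Then $|u_j|\le2$ and $e^{-s|u_j|}v_j(0)\le v_j(s)\le e^{s|u_j|}v_j(0)$. Let $V=\sum_jv_j(0)\ge v$.

Condition on all edges not incident to $i$, which fixes the $u_j$. Let $Z_s$ be a sum of independent Bernoulli variables with parameters $p_j(s)$, and write $\mathbb E'$ for expectation over these variables. Under $\mathbb Q$, the conditional law of $d_i$ is the law of $Z_\lambda$ tilted by $e^{\lambda g}$. The derivative of a tilted mean is a tilted variance. Therefore, by (4),
$$
\begin{aligned}
\frac{\mathbb E'[g(Z_\lambda)e^{\lambda g(Z_\lambda)}]}{\mathbb E'e^{\lambda g(Z_\lambda)}}-\mathbb E'g(Z_\lambda)
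&\le\lambda e^{2\lambda}\,\mathbb E'g(Z_\lambda)^2\\
&\le\lambda e^{2\lambda}\frac{Tb(e^{-2\lambda}v)}\pi
=(1+o(1))\frac{\lambda\sigma^2}N.
\end{aligned} \tag{9}
$$

It remains to compare $\mathbb E'g(Z_\lambda)$ with $\mathbb E'g(Z_0)=\mathbb Eg(d_i)$. If $Z_s^{(j)}$ omits the $j$th summand, then
$$
\begin{aligned}
\frac d{ds}\mathbb E'g(Z_s)&=\sum_ju_jv_j(s)\,\mathbb E'\nabla g(Z_s^{(j)})\\
&=\sum_ju_jv_j(s)\big\{\mathbb E'\nabla g(Z_s)-p_j(s)\,\mathbb E'\nabla^2g(Z_s^{(j)})\big\}.
\end{aligned}
$$
Both $Z_s$ and $Z_s^{(j)}$ have variance at least $V/2$. Set
$$
\omega_j=v_j(0)/V,\qquad S=\sum_j\omega_ju_j,\qquad U=\sum_j\omega_ju_j^2 .
$$
By (4), the bound $|v_j(s)-v_j(0)|\le C\lambda|u_j|v_j(0)$, and the Cauchy–Schwarz inequality,
$$
|\mathbb E'g(Z_\lambda)-\mathbb Eg(d_i)|\le C\lambda\big(|S|+\lambda U+\sqrt{U/v}\,\big). \tag{10}
$$

*The effect of the other nodes.* Each $u_j$ depends only on the edges at $j$. By (4), $|\mathbb Eu_j|\le C/v$ and $\mathbb Eu_j^2\le CA/v$. Also $\sum_j\omega_j=1$ and $\omega_j\le1/(4v)$.

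Thus (5) applies to $\pm vA^{-1/2}(S-\mathbb ES)$, with right side at most $C$. It also applies to $(v/2)(U-\mathbb EU)$, with right side at most $CA$. Using (7) and $e^{|y|}\le e^y+e^{-y}$, we obtain
$$
\mathbb E_{\mathbb Q}|S|\le C\sqrt A\,(\log A)/v,\qquad \mathbb E_{\mathbb Q}U\le CA/v.
$$
The $\mathbb Q$-expectation of the right side of (10) is therefore $o(\lambda A/v)=o(\lambda\sigma^2/N)$. Together with (9), this proves (8). ∎

**Proof of Proposition 1:** By (2), $A\to\infty$. First suppose that the edges are independent.

*Stochastic error.* The function $W$ is entire of exponential type at most $T$ and tends to zero along the real line. Let $W^*=\max_{x\in\mathbb R}|W(x)|$. Bernstein's inequality [1, Chapter 11] gives $|W'|\le TW^*$ on $\mathbb R$. For fixed $\varepsilon\in(0,1)$, it follows that $|W|\ge(1-\varepsilon)W^*$ on an interval of length $2\varepsilon/T$.

Use $e^\psi-1\le\psi e^\psi$, bounding the first factor by (6) and the second by Lemma 1. Since $\int K_T^2=T/\pi$,
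$$
\begin{aligned}
\mathbb E\cosh((1-\varepsilon)\lambda_0W^*)-1
&\le\frac T{2\varepsilon}\int_{\mathbb R}\{\mathbb E\cosh(\lambda_0W(x))-1\}\,dx\\
&\le\frac{T\lambda_0^2}\varepsilon\,\frac{NT}\pi\,A^{1+o(1)}=A^{2+o(1)}.
\end{aligned}
$$
Apply Jensen's inequality and let $\varepsilon\downarrow0$. This gives
$$
\mathbb E\|\widehat F_T-\mathbb E\widehat F_T\|_\infty\le(1+o(1))\frac{\sigma\sqrt{2\log A}}N=(1+o(1))\,r_N(T).
$$

*Bias.* There is no bias if $T=\pi$. Otherwise $e^{-v(1-\cos T)}=N^{-1/2}$. For $T\le t\le\pi$,
$$\cos T-\cos t=2\sin\tfrac{t+T}2\,\sin\tfrac{t-T}2\ge1-\cos(t-T).$$
Hence (3) gives
$$
\|\mathbb E\widehat F_T-F\|_\infty\le\frac1\pi\int_T^\pi e^{-v(1-\cos t)}dt\le\frac b{\sqrt N}=o(r_N(T)).
$$

*Blocks.* Given the within-block subgraphs, a member of $\mathcal P_N(v,B)$ has conditional law in $\mathcal P_N(v,1)$. The preceding bounds thus apply with $F$ replaced by the conditional expected degree distribution $F'$.

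Let $\theta_i$ be the within-block degree of $i$, and let $\phi_i$ be the characteristic function of its between-block degree. The Fourier transform of $F'-F$ is
$$
\frac1N\sum_i\phi_i(t)\big(e^{\mathrm it\theta_i}-\mathbb Ee^{\mathrm it\theta_i}\big).
$$
The summands are centered, independent across blocks, and bounded by $2e^{-v(1-\cos t)}\min\{1,B|t|\}$. The squared block sizes sum to at most $NB$. A second moment bound at each $t$ yields
$$
\mathbb E\|F'-F\|_\infty\le\frac1\pi\sqrt{\frac BN}\int_{-\pi}^\pi e^{-v(1-\cos t)}\min\{1,B|t|\}\,dt\le C\zeta_N. \qquad∎
$$

**Two lemmas for the lower bounds.** Fix $\varepsilon\in(0,1/10)$. From now on $T=T_N$, so that $A\to\infty$ and $A\le C\sqrt{\log N}$. Let $N_1\le N$ satisfy $N_1\asymp N$, and put $N'=(1+\varepsilon)N_1$.

Choose a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $[-1+\varepsilon,1-\varepsilon]$, with $\chi(0)=0$ and $\int\chi\ge2(1-2\varepsilon)$. Define
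$$
h(k)=\frac1{2\pi}\int\chi(t/T)e^{-\mathrm itk}dt,\qquad k\in\mathbb Z.
$$
Parseval's identity and integration by parts give, for every fixed $j$,
$$
h(0)\ge(1-2\varepsilon)\frac T\pi,\qquad\sum_kh(k)^2\le h(0),\qquad|h(k)|\le\frac{C_jT}{(1+T|k|)^j}. \tag{11}
$$
Set
$$
q=\lfloor A^{1-\varepsilon}\rfloor,\qquad D=\lceil A^{\varepsilon/2}/T\rceil,\qquad k_s=3Ds,\qquad
a=(1-2\varepsilon)\sqrt{\frac{2b\log A}{N'h(0)}}.
$$
Then $qD=o(\sqrt v)$ and $a\le CN^{-1/2}$. Moreover,
$$
ah(0)\ge(1-4\varepsilon-o(1))\sqrt{N/N_1}\;r_N(T). \tag{12}
$$
For $\xi\in\{-1,1\}^q$, let $H_\xi(k)=a\sum_{s=1}^q\xi_sh(k-k_s)$. All estimates below are uniform in $\xi$.

**Lemma 2.** *Let $f_0$ and $P_\xi$ be probability mass functions on $\mathbb Z$, and let $w:\mathbb Z\to[0,\infty)$. Assume:*

*(a) uniformly for $|k|\le4qD$, we have $w(k)\to1$ and $(1-2\varepsilon)b\le f_0(k)\le Cb$;*

*(b) $w(k)^2\le C\sqrt v\,(1+|k|/\sqrt v)^6f_0(k)$ for all $k$;*

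*(c) $f_\xi:=f_0+wH_\xi\ge0$, and $\|f_\xi-z_\xi P_\xi\|_1=o(1/N)$ for some numbers $z_\xi=1+O(aq)$.*

*Let $\xi$ be uniformly distributed. Every possibly randomized estimator $\tilde f$ based on $N_1$ independent draws from $P_\xi$ satisfies*
$$
\mathbb E\max_s|\tilde f(k_s)-P_\xi(k_s)|\ge(1-o(1))\,ah(0).
$$

**Proof of Lemma 2:** By (11), $H_\xi(k_s)=ah(0)(\xi_s+o(1))$. Since $aqb+1/N=o(ah(0))$, assumptions (a) and (c) imply
$$
P_\xi(k_s)=f_0(k_s)+ah(0)(\xi_s+o(1)).
$$
Guess $\xi_s$ by the sign of $\tilde f(k_s)-f_0(k_s)$. A single wrong sign forces an error of at least $(1-o(1))ah(0)$. It therefore suffices to show that every procedure recovers all of $\xi$ with probability $o(1)$.

*Reduction to independent tests.* A Poisson process with intensity $N'z_\xi P_\xi$ supplies at least $N_1$ independent draws from $P_\xi$ with probability $1-o(1)$. By (c), its law is within $o(1)$ in total variation of the process with intensity $N'f_\xi$.

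The windows $I_s=\{k:|k-k_s|\le D\}$ are disjoint. Define $f_\xi^\circ$ like $f_\xi$, but with the $s$th bump set to zero outside $I_s$. By (a), $|f_\xi^\circ-f_0|\le CaAf_0=o(f_0)$. By (b), (11) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
N'\sum_k\Big(\sqrt{f_\xi(k)}-\sqrt{f^\circ_\xi(k)}\Big)^2
&\le CNa^2q^2\sqrt v\sum_{|l|>D}h(l)^2(1+T|l|)^6\\
&\le C_jA^3(TD)^{7-2j}.
\end{aligned}
$$
This tends to zero for large fixed $j$, because $TD\ge A^{\varepsilon/2}$. The Hellinger affinity of the two Poisson processes is the exponential of minus half the left side. We may therefore use the intensity $N'f^\circ_\xi$. Now $\xi_s$ affects only the counts in $I_s$, and the $q$ testing problems are independent.

*The error of one test.* The counts in $I_s$ have means $N'f_0(k)(1\pm\delta_k)$ with $\max_k|\delta_k|\to0$. By (a) and (11),
$$
\Lambda:=\sum_{k\in I_s}N'f_0(k)\delta_k^2\le(1+o(1))\frac{N'a^2h(0)}{(1-2\varepsilon)b}=(2+o(1))(1-2\varepsilon)\log A.
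$$
Let $L_\pm$ be the log-likelihood ratios of the two hypotheses against the means $N'f_0(k)$. Under these central means, each $L_\pm$ has expectation $-(1+o(1))\Lambda/2$ and variance $(1+o(1))\Lambda$. By Chebyshev's inequality, both are at least $-(1+o(1))\Lambda/2-3\sqrt\Lambda$ with probability at least $1/2$. The Bayes error is thus
$$
\tfrac12\,\mathbb E\min\{e^{L_+},e^{L_-}\}\ge A^{-1+2\varepsilon-o(1)}.
$$
All $q$ signs are recovered with probability at most $\exp(-A^{\varepsilon-o(1)})\to0$. ∎

We next transfer this bound to graphs. Split the nodes into $N_1$ *left* nodes and $m$ *right* nodes, and fix a law for the edges among the right nodes. Fix an integer $\mu\in[0,N-1-\sqrt v]$. Let $\rho_\theta$, $\theta\in\Theta$, be mass functions on $\{-\mu,\dots,m-\mu\}$, each a translate of a binomial law with variance at least $v$.

For $\boldsymbol\theta\in\Theta^{N_1}$, define a random graph $\mathbb Q_{\boldsymbol\theta}$ as follows. Independently, each left node $i$ draws $Y_i\sim\rho_{\theta_i}$ and is joined to a uniformly chosen set of $\mu+Y_i$ right nodes. No two left nodes are joined.

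We call this a *design for $\mathcal C$* if every $\mathbb Q_{\boldsymbol\theta}$ is a mixture of members of $\mathcal C$, under each of which:

- the variables $d_i-\mu$ of the left nodes are independent with laws $\rho_{\theta_i}$;
- every right node has degree at most $\mu+\sqrt v$ with probability at most $N^{-2}$.

Each such member satisfies
$$
\Big|F(\mu+k)-\frac1N\sum_{i\text{ left}}\rho_{\theta_i}(k)\Big|\le N^{-2},\qquad0\le k\le\sqrt v. \tag{13}
$$

**Lemma 3.** *Consider a design for $\mathcal C$.*

*(i) If Lemma 2 applies to mixtures $P_\xi=\int\rho_\theta\,G_\xi(d\theta)$, where the $G_\xi$ are probability measures on $\Theta$, then*
$$R^*(\mathcal C)\ge(1-4\varepsilon-o(1))\sqrt{N_1/N}\;r_N(T_N).$$

*(ii) If some $\rho_\theta$ has mean in $[0,1]$ and variance at most $(1+\varepsilon)v$, then*
$$R(\widehat F,\mathcal C)\ge(1-4\varepsilon-o(1))\sqrt{N_1/N}\;r_N(\pi).$$

**Proof of Lemma 3:** (i) Given independent $Y_i\sim P_\xi$, build the graph described above. From any estimator $\widetilde F$, form $\tilde f(k)=(N/N_1)\widetilde F(\mu+k)$. We may generate $Y_i$ by first drawing $\theta_i\sim G_\xi$, in which case the graph has conditional law $\mathbb Q_{\boldsymbol\theta}$.

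Fourier inversion, independence of the $\theta_i$, and (3) give
$$
\mathbb E\Big\|\frac1N\sum_{i\text{ left}}(\rho_{\theta_i}-P_\xi)\Big\|_\infty\le\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{-v(1-\cos t)}}{\sqrt N}\,dt=\frac b{\sqrt N}.
$$
By (13),
$$
\frac{N_1}N\,\mathbb E\max_s|\tilde f(k_s)-P_\xi(k_s)|\le R(\widetilde F,\mathcal C)+N^{-2}+\frac b{\sqrt N}.
$$
The last two terms are $o(r_N(T_N))$. Now apply Lemma 2 and (12).

(ii) Give every left node this value of $\theta$, and take any member of the corresponding mixture. Let $n_k$ count the left nodes of degree $\mu+k$, for $1\le k\le v^{(1-\varepsilon)/2}$. By the local limit theorem,
$$
s_k^2:=\operatorname{Var}n_k\ge(1-o(1))\frac{N_1}{\sqrt{2\pi(1+\varepsilon)v}}.
$$

Slud's inequality [14] states that a binomial variable $Z$ with $n$ trials and success probability at most $1/4$ satisfies
$$\mathbb P(Z\ge y)\ge1-\Phi\big((y-\mathbb EZ)/\sqrt{\operatorname{Var}Z}\big)$$
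for integers $y\in[\mathbb EZ,n]$, where $\Phi$ is the standard normal distribution function. With $x=\sqrt{(1-2\varepsilon)\log v}$, it gives
$$
\mathbb P(n_k\ge\mathbb En_k+xs_k)\ge1-\Phi(x+1)=v^{-1/2+\varepsilon-o(1)}.
$$

Mallows' inequality [12] states that multinomial counts satisfy $\mathbb P(n_k\le y_k\text{ for all }k)\le\prod_k\mathbb P(n_k\le y_k)$. Hence, with probability tending to one, some $n_k$ exceeds its mean by at least $xs_k$. On that event, (13) gives $\|\widehat F-F\|_\infty\ge xs_k/N-N^{-2}$, which proves the claim. ∎

**Proof of Proposition 2:** *The design.* Let
$$
J=\lceil N^{3/4}\rceil,\qquad n=\lceil4v\rceil+J,\qquad m=n+6J+1,
$$
so that $N_1/N=1-4v/N-o(1)$. Choose $p\le1/2$ with $np(1-p)=v$, and let $\beta$ be the mass function of $\operatorname{Bin}(n,p)-\lfloor np\rfloor$. Take
$$
\mu=J+\lfloor np\rfloor,\qquad\Theta=\{-J,\dots,J\},\qquad\rho_\theta=\beta(\cdot-\theta).
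$$
Join right nodes to one another independently with probability $1/2$.

For each left node $i$, choose uniformly and independently two disjoint sets of right nodes, of sizes $J+\theta_i$ and $n$. Give the edges from $i$ to these sets probabilities $1$ and $p$, respectively, and give its other edges probability $0$. Each choice defines a member of $\mathcal P_N(v,1)$. By symmetry, the mixture over the choices is $\mathbb Q_{\boldsymbol\theta}$.

A right degree dominates $\operatorname{Bin}(n+6J,1/2)$, while $\mu+\sqrt v\le n/2+2J$. Hoeffding's inequality bounds the required lower tail by $e^{-2\sqrt N}$. So this is a design for $\mathcal P_N(v,1)$. Lemma 3(ii) with $\theta=0$, followed by $\varepsilon\downarrow0$, proves the second assertion.

*The central mixture.* Let $\Pi$ be the mass function on $\mathbb Z$ proportional to $(1+|k|/\sqrt v)^{-6}$. Put
$$
G_0=(1-\varepsilon)\delta_0+\varepsilon\Pi,\qquad f_0=G_0*\beta,\qquad w=1.
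$$
Condition (a) follows from the local limit theorem and (3). By Chebyshev's inequality, $\beta$ gives mass at least $1/2$ to $|k|\le2\sqrt v$. Thus $f_0\ge c\Pi$, which gives (b).

*The perturbations.* Let $\hat\beta$ be the characteristic function of $\beta$. For $|t|\le T$, put $y=v(1-\cos t)\le\frac12\log N$. Since $y^2/n\to0$,
$$
|1-p+pe^{\mathrm it}|^2=1-2y/n\ge\tfrac12,\qquad|\hat\beta(t)|=(1-2y/n)^{n/2}\ge\tfrac12e^{-y}.
$$
The ratio $\{1-\cos((1-\varepsilon)u)\}/(1-\cos u)$ is bounded above by a constant less than $1$ on $(0,\pi]$. Therefore $|\hat\beta(t)|^{-1}\le2N^{1/2-c}$ on the support of $\chi(t/T)$.

Next,
$$
(\log\hat\beta)''(t)=-\frac{ve^{\mathrm it}}{(1-p+pe^{\mathrm it})^2},\qquad|(\log\hat\beta)'(0)|\le1.
$$
On $[-T,T]$, the first derivative of $\log\hat\beta$ is thus $O(A\sqrt v)$, and its derivatives of orders $2$ to $6$ are $O(v)$. Since $1/T\le A\sqrt v$, the sixth derivative of $\chi(t/T)/\hat\beta(t)$ is $O((A\sqrt v)^6N^{1/2-c})$.

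Define the real sequence
$$
\gamma(k)=\frac1{2\pi}\int_{-T}^{T}\frac{\chi(t/T)}{\hat\beta(t)}e^{-\mathrm itk}dt.
$$
It satisfies $\gamma*\beta=h$ and $\sum_k\gamma(k)=0$. The direct bound and six integrations by parts give
$$
|\gamma(k)|\le CTN^{1/2-c}\min\{1,(A\sqrt v/|k|)^6\}\le CA^7N^{1/2-c}\,\Pi(k).
$$
As $k_s\le\sqrt v$, it follows that
$$
\Big|a\sum_s\xi_s\gamma(k-k_s)\Big|\le CA^8N^{-c}\,\Pi(k)=o(1)\,\Pi(k).
$$

Consequently $G_0+a\sum_s\xi_s\gamma(\cdot-k_s)$ is a probability mass function, and its convolution with $\beta$ is $f_0+H_\xi$. Its mass outside $\Theta$ is at most $C(\sqrt v/J)^5=o(1/N)$. Let $z_\xi$ be its mass on $\Theta$, and let $G_\xi$ be its normalized restriction to $\Theta$. Then (c) holds. Lemma 3(i), followed by $\varepsilon\downarrow0$, proves the first assertion. ∎

**Proof of Theorem 1:** For $B=1$, we have $\zeta_N=o(r_N(T_N))$ and $r_N(T_N)\le r_N(\pi)$. Combine Propositions 1 and 2. ∎

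**Proof of Corollary 1:** By Theorem 1, the squared ratio is asymptotic to
$$
\frac\pi{T_N}\cdot\frac{\log(\pi\sqrt v)}{\log(T_N\sqrt v)}.
$$
The second factor is at least $1$, and it tends to $1$ when $T_N$ is bounded away from zero. The ratio therefore tends to $1$ exactly when $T_N\to\pi$, and it is bounded exactly when $\liminf T_N>0$. All three claims now follow from the definition of $T_N$. ∎

**Proof of Theorem 2:** Here $T^2\sim(\log N)/v\to0$, which gives the stated form of $r_N(T_N)$. The upper bounds follow from Theorem 1.

*The design.* Put
$$
m=\lceil\sqrt{Nv}\rceil,\qquad p_0=\frac{(1+\varepsilon)v}m,\qquad\mu=\lfloor mp_0\rfloor,\qquad
\Theta=\Big[\frac{(1+\varepsilon/2)v}m,\frac{(1+2\varepsilon)v}m\Big].
$$
For $p\in[0,1]$, let $\rho_p$ be the mass function of $\operatorname{Bin}(m,p)-\mu$. There are no edges among the right nodes.

Under $\mathbb Q_{\boldsymbol\theta}$, left node $i$ is joined to each right node independently with probability $\theta_i$. Since $N_1\sim N$ and $v/m\to0$, this graph belongs to $\mathcal S_N(v)$. Right degrees have mean at least $N_1v/m\sim\sqrt{Nv}\gg v$, so Chernoff's bound shows that this is a design. Lemma 3(ii) with $\theta=p_0$, followed by $\varepsilon\downarrow0$, gives the lower bound for $\widehat F$.

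*The central mixture.* Let $\ell=\varepsilon^2m$ and $\alpha=\ell p_0$, and let $\Pi$ now be the $\operatorname{Beta}(\alpha+1,\ell-\alpha+1)$ law. Its density is proportional to $e^{-\ell I(p)}$, where
$$
I(p)=\int_{p_0}^p\frac{u-p_0}{u(1-u)}\,du\ge\frac{(p-p_0)^2}{2\max\{p,p_0\}}.
$$
Since $\ell I(p)\le1$ on $[p_0,p_0+1/m]$, the normalizing integral is at least $c/m$. Outside $\Theta$, the density is therefore at most $Cm\exp(-cm\max\{p,p_0\})$. As $v/\log N\to\infty$,
$$
\int_{\Theta^c}N^{mp/v}\,\Pi(dp)\le Cme^{-cv}=o(N^{-2}). \tag{14}
$$

Let $\bar\rho=\int\rho_p\,\Pi(dp)$ and $\nu=\bar\rho(0)$. By (3) and (14), $\bar\rho\le Cb$ and $|\nabla\bar\rho|\le C/v$. Under $\Pi$, the variable $mp$ has mean $\mu+O(1)$ and variance $O(v)$. Chebyshev's inequality and the local limit theorem then give $\nu\ge cb$. These bounds, with the local limit theorem for $\rho_{p_0}$, verify (a) and (b) for
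$$
f_0=(1-\varepsilon)\rho_{p_0}+\varepsilon\bar\rho,\qquad w=\bar\rho/\nu .
$$

*The perturbations.* For $x,y>0$ and $\operatorname{Re}z>0$, we have the classical identity
$$
\int_0^1\frac{p^{x-1}(1-p)^{y-1}}{(1-p+pz)^{x+y}}\,dp=z^{-x}\int_0^1p^{x-1}(1-p)^{y-1}\,dp.
$$
For $z>0$ it follows by substituting $pz/(1-p+pz)$, and the general case follows by analytic continuation. Take $z=e^{\mathrm it}$, $x=k+\mu+\alpha+1$, and $x+y=M:=m+\ell+2$. For $|t|\le T$ we obtain
$$
\bar\rho(k)e^{-\mathrm itk}=\int\rho_p(k)\,\frac{e^{\mathrm it(\mu+\alpha+1)}}{(1-p+pe^{\mathrm it})^M}\,\Pi(dp),
$$
where both sides vanish unless $0\le k+\mu\le m$. Hence $\bar\rho H_\xi=\int\rho_p\,\Gamma_\xi(p)\,\Pi(dp)$ for the real function
$$
\Gamma_\xi(p)=\frac a{2\pi}\sum_s\xi_s\int\chi(t/T)\frac{e^{\mathrm it(k_s+\mu+\alpha+1)}}{(1-p+pe^{\mathrm it})^M}\,dt .
$$

Since $|1-p+pe^{\mathrm it}|^2\ge1-pt^2$ and $T\to0$, we have, uniformly in $p\in[0,1]$,
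$$
\frac{|\Gamma_\xi(p)|}\nu\le CA^2N^{-1/2+\kappa mp/v},\qquad
\kappa=\tfrac12(1+\varepsilon^2)(1-\varepsilon)^2+o(1). \tag{15}
$$
Now $(1+\varepsilon^2)(1-\varepsilon)^2(1+2\varepsilon)<1$, so (15) tends to zero uniformly on $\Theta$. Therefore
$$
(1-\varepsilon)\delta_{p_0}+(\varepsilon+\Gamma_\xi/\nu)\,\mathbf 1_\Theta\,\Pi
$$
is a positive measure on $\Theta$. Write it as $z_\xi G_\xi$, with $G_\xi$ a probability measure.

By (14) and (15), $\|f_\xi-z_\xi P_\xi\|_1=o(N^{-2})$. Since $w\le C$ and $\sum_k|h(k)|\le C$, we have $z_\xi=1+O(aq)$. Finally, $|wH_\xi|\le CaqA\bar\rho=o(\bar\rho)$, so $f_\xi\ge0$. This verifies (c). Apply Lemma 3(i) and let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 3:** Proposition 1 gives the upper bounds. Since $\mathcal P_N(v,1)\subseteq\mathcal C$, Proposition 2 gives the lower bounds involving $r_N$. It remains to prove $R^*(\mathcal C)\ge c\zeta_N$. We may assume $B\ge2$, because $\zeta_N=o(r_N(T_N))$ when $B=1$.

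Form $L=\lfloor N/B\rfloor$ blocks of size $B$, and leave the other nodes as singletons. Give all between-block edges a probability $p$ with $(N-B)p(1-p)=v$. Independently, make each of the $L$ blocks complete with probability $\tau$ and empty otherwise.

Compare $\tau=1/2+1/(4\sqrt L)$ with $\tau=1/2$. The relative entropy is at most $1/4$, so the total variation distance is less than $1/2$. If $\beta$ is the mass function of $\operatorname{Bin}(N-B,p)$, the two targets are at distance
$$
\frac{LB}N\,\frac1{4\sqrt L}\,\|\beta(\cdot-B+1)-\beta\|_\infty. \tag{16}
$$

At a mode $k_0$, Chebyshev's inequality gives $\beta(k_0)\ge c_0/\sqrt v$ for an absolute constant $c_0$. Unimodality gives $\beta(k_0+u)\le1/(u+1)$ for integers $u\ge0$. Thus $\beta$ falls by at least $c_0/(2\sqrt v)$ over $\lceil2\sqrt v/(c_0(B-1))\rceil$ steps of length $B-1$. In one of these steps it falls by at least $c\min\{v^{-1/2},B/v\}$.

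So (16) is at least $c\zeta_N$, and Le Cam's two-point inequality gives $R^*(\mathcal C)\ge c\zeta_N$.

Finally, if $B=O(v^{1/3})$, then $\zeta_N=O((Nv)^{-1/2})=o(r_N(T_N))$. When also $v=o(N)$, Propositions 1 and 2 give (1). ∎
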